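# Chaotic Reservoirs meet their Stable Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic reservoir does not have the Echo-State Property, yet simulations show that it follows its Recurrent Kernel. We explain this for reservoirs with Random Fourier activations and fixed Gaussian weights, at every gain except the critical one. The state receives no noise, and the input may be a single random bit per step. We prove three results. a) For every bounded linear readout, a chaotic reservoir of gain $\sigma>1$ is equivalent to a stable reservoir with the *same weights*, rescaled to the gain $\sigma_*<1$ that solves $\sigma_*^2e^{-\sigma_*^2}=\sigma^2e^{-\sigma^2}$. In particular, readouts forget every initial state, even one chosen with knowledge of the weights. b) The reservoir converges to its Recurrent Kernel uniformly over all times. c) On one long time series, ridge regression gives the same predictions with the reservoir, its dual and the Recurrent Kernel, however much the number of samples exceeds the number of neurons.

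## 1 Introduction

In Reservoir Computing, a random recurrent network is driven by a time series and only a linear readout is fitted [1]. As the number $N$ of neurons grows, inner products of states approach a deterministic Recurrent Kernel [2]. Dong, Ohana, Rafayelyan and Krzakala [3] quantified this limit for weights that are redrawn at each step. For Random Fourier activations and gain $\sigma>1$, their bound is of order $\sigma^{2t}/\sqrt N$, so it is informative for $O(\log N)$ steps.

Their experiments suggest much more. They observe convergence with fixed weights, at large times and in the chaotic regime. They also find that the kernel forgets its initial condition when the reservoir does not. A later study of the stability of the kernel recursion [4] leaves the convergence question open.

With fixed weights, convergence over a bounded horizon is known from mean-field theory [5] and Tensor Programs [6]. Long horizons can behave differently: for critical linear recurrences, the infinite-width prediction fails after about $\sqrt N$ steps [7]. In practice the horizon is much longer than $N$. For example, [3] trains about 4,000 neurons on 70,000 steps. Such a trajectory can determine the whole weight matrix, so a step-by-step Gaussian argument has no fresh randomness left to use. A chaotic reservoir also offers no contraction. With binary inputs and a given initial state, the law of the state is supported on finitely many points, so there is no smoothing either.

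Several works indicate that chaos leaves part of the response intact. Lymburn et al. [8] find reproducible readout directions in simulations of inconsistent reservoirs. Bauer et al. [9] describe chaos as a regularizer within mean-field theory. Clark [10] relates, by a cavity calculation, the covariance of a nonlinear network to that of a linear one. We prove a theorem of this kind at the level of individual outputs, and we identify the reproducible part: it is another nonlinear reservoir.

**Main contributions —** Theorem 1 states that a chaotic reservoir and its stable dual have the same linear readouts after a washout time independent of $N$. It holds from every initial state. The inputs may be scalar, discrete, dependent and non-stationary.

Two consequences follow. Theorem 2 gives convergence to the Recurrent Kernel, with fixed weights, uniformly over an infinite horizon. Theorem 3 covers readouts trained on the trajectory itself.

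The main idea is to use the branching of the input. Over $L$ steps there are only $e^{O(LN)}$ distinguishable initial states. Making the weights act atypically along one possible input sequence has probability $e^{-cN}$, and these probabilities multiply across sequences. No initial state can therefore spoil more than $O(L)$ out of $L^2$ sampled sequences.

## 2 Recurrent Kernels and dual reservoirs

**Reservoir Computing.** We regard $\mathbb C^N$ as a real space with inner product $\langle x,y\rangle=\frac1N\operatorname{Re}\sum_j\bar x_jy_j$ and norm $\|\cdot\|$. We use the same norm on $\mathbb R^N$, and write $|\cdot|$ for the unnormalized Euclidean norm. Exponentials and products of vectors act entrywise.

Let $W\in\mathbb R^{N\times 2N}$ and $B\in\mathbb R^{N\times d}$ have independent entries with laws $\mathcal N(0,\sigma^2/N)$ and $\mathcal N(0,\sigma_i^2)$. They are drawn once. Inputs $u_t\in\mathbb R^d$ drive the reservoir
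$$x_{t+1}=e^{\mathrm i(Wx_t+Bu_t)}.\tag{1}$$
This is the reservoir of [3] with Random Fourier Features [11]. Its cosine and sine units are the real and imaginary parts, and its factor $1/\sqrt N$ has been moved into the norm.

**The Recurrent Kernel.** For two input sequences, put $\Delta_t=\sigma_i^2|u_t-u'_t|^2$ and
$$k_{t+1}=\exp\big(-\sigma^2(1-k_t)-\Delta_t/2\big).\tag{2}$$
We write $k_t^c$ for the solution started from $c\in[0,1]$. The Recurrent Kernel is $k_t=k_t^1$.

**The dual reservoir.** Let $\gamma\in(0,1]$ be the smallest solution of $\gamma^2=e^{-\sigma^2(1-\gamma^2)}$, and define
$$z_{t+1}=\gamma\, e^{\mathrm i(Wz_t+Bu_t)}.\tag{3}$$
Thus $z_t/\gamma$ is a reservoir (1) with weights $\gamma W$ and gain $\sigma_*=\gamma\sigma$.

If $\sigma<1$, then $\gamma=1$. If $\sigma>1$, then $\gamma<1$, $\sigma_*<1$ and $\sigma_*^2e^{-\sigma_*^2}=\sigma^2e^{-\sigma^2}$. This is the familiar relation between a supercritical Poisson branching process and its subcritical dual. The regime $\sigma>1$ is chaotic: under identical inputs, (2) drives every overlap $c<1$ to $\gamma^2$.

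**Gaussian tools.** The letter $C$ denotes constants that depend only on the model parameters, unless indicated otherwise. "With high probability" (w.h.p.) refers to $N\to\infty$ with everything else fixed, uniformly over the inputs under consideration. We use the following standard facts [12].

- W.h.p., $\|W\|\le 3\sigma$ and $\|Bu\|\le2\sigma_i|u|$ for all $u$.
- An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $a$ with probability at most $e^{-a^2/2\ell^2}$.
- The unit ball in dimension $n$ has an $\eta$-net of size at most $(3/\eta)^n$, for $\eta\le 1$.

We also use the conditioning technique of Bolthausen [13] and Bayati and Montanari [14].

**Lemma 1 (Queries).** *Let $y_1,\dots,y_n\in\mathbb C^N$, with $n\le N$. Let $e_1,\dots,e_n$ be their Gram–Schmidt vectors, where $e_j$ is chosen by a fixed rule if $y_j\in\operatorname{span}(e_1,\dots,e_{j-1})$. Suppose each $y_j$ is a function of $We_1,\dots,We_{j-1}$ and of data independent of $W$. Then the columns of $G=(We_1,\dots,We_n)$ are independent $\mathcal N(0,\sigma^2I_N)$ vectors, independent of the data.*

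*Proof.* Condition on the data and the first $j-1$ columns. By induction, the restriction of $W$ to $\{e_1,\dots,e_{j-1}\}^\perp$ keeps its original Gaussian law, and $e_j$ is a known unit vector in that space. ∎

We call the $y_j$ *queries* and the columns of $G$ *answers*. Note that $W\sum_jc_je_j=Gc$, so $\|G\|:=\max_{|c|=1}\|Gc\|\le\|W\|$.

## 3 Duality theorem and convergence at all times

### 3.1 Duality

We make the following assumptions.

- The parameters $\sigma>0$, $\sigma_i>0$ and $d\ge1$ are fixed, and $\sigma\neq1$.
- The inputs are independent of the weights, and $\mathbb E|u_t|\le M$.
- The inputs are *$\delta$-unpredictable* for some $\delta>0$: almost surely, for all $t$ and all $c\in\mathbb R^d$,
$$\mathbb P\big(|u_t-c|>\delta\mid u_0,\dots,u_{t-1}\big)\ge\delta .$$

Examples are independent bits and the Gaussian inputs of [3]. Another is any bounded deterministic signal with an arbitrarily small, nonconstant, integrable i.i.d. perturbation on one channel. The model parameters are $(\sigma,\sigma_i,d,M,\delta)$.

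**Theorem 1 (Duality).** *For every $\varepsilon>0$ there are $L$ and $N_0$, depending only on $\varepsilon$ and the model parameters, with the following property. Let $N\ge N_0$ and $t\ge L$. Let $x_{t-L}$, $z_{t-L}$ and $w$ be vectors of the unit ball, given by arbitrary measurable functions of $(W,B,u_0,\dots,u_{t-L-1})$. Then*
$$\mathbb E\,\big|\langle w,x_t\rangle-\langle w,z_t\rangle\big|\le\varepsilon .$$

Comparing two reservoirs with the same dual trajectory shows that readouts forget the initial state. The states $x_t$ and $z_t$ themselves remain at distance at least $1-\gamma$.

*Proof.* We use two propositions, proved in Appendices A and B.

**Proposition 1 (The dual forgets).** *For every $\varepsilon>0$ there is $T_0$ such that, for large $N$, the image of the unit ball under any $T_0$ consecutive steps of (3) has expected diameter at most $\varepsilon$.*

**Proposition 2 (Escape from subspaces).** *Let $\sigma>1$. There is a constant $A$ such that the following holds for every large integer $s$. Let $\mu$ be a $\delta$-unpredictable law of $s$ inputs. W.h.p. over the weights, uniformly in $\mu$,*
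$$\mu\big(\operatorname{dist}(x_s,V)\ge e^{-As}\big)\ge\delta/4$$
*for all $x_0$ in the unit ball and all subspaces $V\subset\mathbb C^N$ of dimension at most $s^7$.*

For $\sigma<1$, the theorem follows from Proposition 1. Assume $\sigma>1$ and put $K=3\sigma$. Shift time so that the window $[t-L,t]$ becomes $[0,L]$.

**Step 1: constants and runs.** Let $\Phi(\rho)=(1-e^{-\sigma^2\rho^2})^{1/2}$. This function is increasing and $\Phi'(0)=\sigma>1$. Hence there are $\lambda>1$ and $\rho_0,\eta_0>0$ such that
$$\Phi(\rho)-\eta_0\rho\ge\min(\lambda\rho,\rho_0)\qquad(0\le\rho\le1).\tag{4}$$
The iterates $r_{l+1}=\Phi(r_l)$ converge monotonically to $\sqrt{1-\gamma^2}$, uniformly over $r_0\in[\rho_0,1]$. Take $T_0$ from Proposition 1. Choose $T\ge T_0$ so that all these sequences satisfy
$$\big|e^{-\sigma^2r_l^2/2}-\gamma\big|\le\varepsilon K^{-T_0}/T_0\qquad(l\ge T-T_0).\tag{5}$$
We will choose $\eta\le\eta_0$ small, then $L$ large, then $N$ large. Set
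$$R=L^2,\qquad n=L+T+1,\qquad s=\lfloor\sqrt L\rfloor,\qquad\rho_{\min}=e^{-As}.$$

Given the inputs before the window, draw $R$ independent copies of the inputs in the window, independently of the weights. Let $\mathcal X$ be an $\varepsilon K^{-L}$-net of the unit ball, of size at most $(3K^L/\varepsilon)^{2N}$. For each $x_0\in\mathcal X$, we perform $R$ successive *runs* of $n$ queries, one run for each copy.

In run $j$, let $V=V_j$ be the span of the Gram–Schmidt vectors of the earlier runs. Let $P$ be the projection onto $V$, and put $\rho_t=\operatorname{dist}(x_t,V)$. The run first queries $x_0,\dots,x_L$. It then queries $y_{L-T+1},\dots,y_L$, defined by
$$y_{L-T}=Px_{L-T},\quad r_{L-T}=\rho_{L-T},\qquad y_{t+1}=e^{-\sigma^2r_t^2/2}e^{\mathrm i(Wy_t+Bu_t)},\quad r_{t+1}=\Phi(r_t).$$
Let $G$ be the $N\times n$ matrix of answers in this run. By Lemma 1, it is independent of $B$, the inputs and the earlier runs.

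**Step 2: most runs are good, from every initial state.** Consider $t<L$, vectors $p,v$ in the unit ball of $V$, and orthogonal vectors $a,a'\in\mathbb R^n$ of norm at most $2$. Put
$$m=Wp+Bu_t,\qquad Y=e^{\mathrm i(m+Ga')}\big(e^{\mathrm iGa}-e^{-\sigma^2|a|^2/2}\big).$$
We want the following inequalities for all these parameters:
$$\operatorname{dist}\big(e^{\mathrm i(m+Ga)},V\big)\ge\Phi(|a|)-\eta|a|\qquad\text{if }|a|\ge\rho_{\min},\tag{6}$$
$$|\langle v,Y\rangle|\le\eta,\qquad|\langle e^{\mathrm i(m+Ga')},Y\rangle|\le\eta.\tag{7}$$
The parameters range over compact sets of dimension independent of $N$. When $\|W\|\le K$, all expressions are Lipschitz in them, with constants independent of $N$. On that event, (6) and (7) therefore follow from the same inequalities with $\eta/2$ on finite grids whose sizes do not depend on $N$. Call the run *good* if all the grid inequalities hold, and *bad* otherwise.

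Fix a grid point, and condition on $B$, the inputs and the earlier runs. The vector $X=e^{\mathrm i(m+Ga)}$ has independent entries of modulus one, and $\|\mathbb EX\|^2=e^{-\sigma^2|a|^2}$. Each unit vector $v$ satisfies $\operatorname{Var}\langle v,X\rangle\le1/N$. Thus
$$\mathbb E\operatorname{dist}(X,V)^2\ge\Phi(|a|)^2-\dim V/N.$$
This distance is a $\sigma|a|/\sqrt N$-Lipschitz function of a standard Gaussian vector. Its variance is $O(1/N)$, so its mean is at least $\Phi(|a|)-\eta|a|/4$ for large $N$. The grid version of (6) then fails with probability at most $e^{-\eta^2N/32\sigma^2}$. This exponent does not depend on $|a|$.

Since $Ga$ and $Ga'$ are independent, both inner products in (7) are sums of independent centered terms. By Hoeffding's inequality, each grid version fails with probability at most $2e^{-\eta^2N/32}$.

For large $N$, a run is therefore bad with conditional probability at most $e^{-c\eta^2N}$, where $c=1/(64\sigma^2)$. The probability that some $x_0\in\mathcal X$ has at least $\varepsilon R$ bad runs is at most
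$$(3K^L/\varepsilon)^{2N}\,2^R\,e^{-c\eta^2\varepsilon L^2N}.\tag{8}$$
For $L$ large, this tends to zero as $N\to\infty$.

From now on, $x_0$ is the point of $\mathcal X$ closest to the true initial state, and we work on $\{\|W\|\le K\}$. This replacement changes $x_L$ by at most $\varepsilon$.

**Step 3: the state moves away from $V$.** For large $L$ we have $\dim V\le Rn\le s^7$. Split the first half of run $j$ into blocks of $s$ steps. Condition on all inputs before a block, including those of earlier runs. The inputs of the block then have a $\delta$-unpredictable law, and the weights keep their law. Proposition 2 applies to each block, because it is uniform in the starting state and the subspace. Hence, except with probability
$$(1-\delta/4)^{\lfloor L/2s\rfloor}+o(1)\le\varepsilon,$$
some $t\le L/2$ has $\rho_t\ge\rho_{\min}$. We then say that the run *escapes*.

We have $Wx_t=WPx_t+Ga$ with $|a|=\rho_t$. In a good run, (4) and (6) give $\rho_{t+1}\ge\min(\lambda\rho_t,\rho_0)$ whenever $\rho_t\ge\rho_{\min}$. For large $L$ we have $\rho_{\min}\le\rho_0\le\lambda^{L/2-T}\rho_{\min}$. So every good run that escapes satisfies
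$$\rho_{L-T}\ge\rho_0.\tag{9}$$

**Step 4: the part outside $V$ damps the rest.** Consider a good run that escapes. For $L-T\le t\le L$, put
$$\xi_t=x_t-y_t,\qquad\theta_t=\|P\xi_t\|+|\langle\xi_t,y_t\rangle|.$$
Then $\theta_{L-T}=0$. By (9), $r_t\ge\min(\rho_0,\sqrt{1-\gamma^2})$. Since $\|x_t\|=1$ and $\|y_t\|^2=1-r_t^2$, we have $\|\xi_t\|^2=r_t^2-2\langle\xi_t,y_t\rangle$.

Let $a$ and $a''$ be the coordinates of $(I-P)\xi_t$ and $(I-P)y_t$ in the Gram–Schmidt vectors of the run. Then
$$|a|^2=r_t^2+O(\theta_t),\qquad a\cdot a''=O(\theta_t).$$
While $\theta_t$ is below a small constant, $|a|$ is bounded away from zero. The projection $a'$ of $a''$ onto $a^\perp$ then satisfies $|a'-a''|=O(\theta_t)$. Taking $p=Py_t$ gives
$$Wy_t+Bu_t=m+Ga'+O(\theta_t),\qquad Wx_t+Bu_t=m+Ga'+Ga+O(\theta_t).$$
It follows that
$$\xi_{t+1}=Y+O(\theta_t),\qquad y_{t+1}=e^{-\sigma^2r_t^2/2}e^{\mathrm i(m+Ga')}+O(\theta_t).$$
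The errors are measured in $\|\cdot\|$, and their constants depend only on $\sigma$. By (7), $\theta_{t+1}\le C\theta_t+2\eta$. We choose $\eta$, in terms of $T$ and $\varepsilon$, so that this induction continues up to time $L$ and gives $\|P\xi_L\|\le\varepsilon$.

By (5), $y_L$ lies within $\varepsilon$ of the image of $y_{L-T_0}$ under the last $T_0$ steps of (3). Let $D_j$ be the diameter in Proposition 1 for these steps. Then $\|y_L-z_L\|\le\varepsilon+D_j$. For the true trajectory, we obtain
$$|\langle w,x_L^{\rm true}-z_L\rangle|\le3\varepsilon+D_j+|\langle w,(I-P)\xi_L\rangle|.\tag{10}$$

**Step 5: averaging.** In run $j$, the vector $(I-P)\xi_L$ has norm at most $2$ and belongs to $V_{j+1}\cap V_j^\perp$. These spaces are mutually orthogonal, and $w$ is the same in every run. By Bessel's inequality, the last term of (10) has average at most $2/\sqrt R$ over the runs.

The left side of (10) never exceeds $2$. Its expectation, in each run, is the quantity in the theorem. Averaging, and accounting for runs that are bad or do not escape, bounds this quantity by
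$$4\varepsilon+2/L+2(\varepsilon+\varepsilon)+o(1)\le10\varepsilon.$$
No estimate depends on the position of the window. Replacing $\varepsilon$ by $\varepsilon/10$ finishes the proof. ∎

### 3.2 Convergence to the Recurrent Kernel

**Theorem 2 (All times).** *Let $u$ and $u'$ be independent input sequences satisfying the assumptions. Let them drive reservoirs $x$ and $x'$ with the same fixed weights and $x_0=x_0'=0$. Then*
$$\lim_{N\to\infty}\ \sup_{t\ge1}\ \mathbb E\,\big|\langle x_t,x'_t\rangle-k_t\big|=0 .$$

*Proof.* We first record two facts about a pair of input windows of length $\tau$. Part (a) is the known fixed-horizon limit.

**Lemma 2.** *(a) For fixed $\tau\ge1$ and zero initial states, $\langle x_\tau,x'_\tau\rangle\to k^1_\tau$ and $\langle z_\tau,z'_\tau\rangle\to k_\tau^{\gamma^2}$ in $L^1$, uniformly in the inputs.*

*(b) Suppose the second window is $\delta$-unpredictable conditionally on the first. Then $\mathbb E\sup_{c,c'\in[0,1]}|k^c_\tau-k_\tau^{c'}|\to0$ as $\tau\to\infty$, uniformly over such laws.*

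For (a), query both trajectories. Then
$$\langle x_{t+1},x'_{t+1}\rangle=\frac1N\sum_j\cos\big(Gc+B(u_t-u'_t)\big)_j,\qquad|c|=\|x_t-x'_t\|.$$
The law of large numbers holds uniformly over $|c|\le2$, by Hoeffding's inequality and a finite net. The right side is thus $\exp(-\sigma^2|c|^2/2-\Delta_t/2)+o(1)$ in probability, and (2) follows by induction. For the dual and $t\ge1$, the same computation gives
$$\gamma^2e^{-\sigma^2(\gamma^2-\langle z_t,z'_t\rangle)-\Delta_t/2}=e^{-\sigma^2(1-\langle z_t,z'_t\rangle)-\Delta_t/2},$$
which is again (2). The first step gives $\gamma^2e^{-\Delta_0/2}=k_1^{\gamma^2}$.

For (b), the map in (2) is increasing with slope $\sigma^2k_{t+1}$. This settles $\sigma<1$, so let $\sigma>1$. With probability at least $1-(1-\delta)^{\lfloor\tau/3\rfloor}$, some step in the first third has $\Delta_t\ge\sigma_i^2\delta^2$. Just after that step, all solutions are at most $e^{-\sigma_i^2\delta^2/2}<1$. They are then dominated by iterates of $c\mapsto e^{-\sigma^2(1-c)}$, which tend to $\gamma^2$. During the last third, all slopes are at most $\sigma_*^2+o_\tau(1)<1$. This proves the lemma.

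Now fix $\varepsilon$, and take $\tau\ge L$ so large that the expectation in (b) is at most $\varepsilon$. Times $t<\tau$ are covered by (a). For $t\ge\tau$, start duals $z,z'$ from zero at time $t-\tau$.

Apply Theorem 1 conditionally on $u'$ with $w=x'_t$, and then conditionally on $u$ with $w=z_t$. This gives $\mathbb E|\langle x_t,x_t'\rangle-\langle z_t,z'_t\rangle|\le2\varepsilon$. Lemma 2 gives $\mathbb E|\langle z_t,z'_t\rangle-k_t|\le\varepsilon+o(1)$, uniformly in $t$. ∎

### 3.3 Is input randomness needed?

Some randomness is necessary in Theorem 1 when $\sigma>1$. For a deterministic input, the choice $w=x_t$ is allowed, and $\langle w,x_t-z_t\rangle\ge1-\gamma$.

Very little is required, however. Unpredictability enters the proof only in Step 3, where it creates a displacement of size $e^{-O(\sqrt L)}$. Chaos amplifies this displacement to order one, and Step 4 turns it into the damping factor $\gamma$. This is why $\gamma$ depends neither on the amplitude of the input nor on its law.

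## 4 Training on a long time series

A trained readout depends on the trajectory to which it is applied, so we need a bound that holds for all readouts at once.

Take one input sequence, initial states $x_0,z_0$ in the unit ball that may depend on the weights, and the times $\tau\le t<\tau+n$. Define $n\times n$ Gram matrices by $\Gamma^x_{st}=\langle x_s,x_t\rangle$ and $\Gamma^z_{st}=\langle z_s,z_t\rangle$. As in [3], let $\Gamma^k_{st}$ be the Recurrent Kernel of the two windows of $\tau$ inputs preceding $s$ and $t$.

**Theorem 3 (Trained readouts).** *For every $\varepsilon>0$ there is $n_0$ such that, for all $N,n,\tau\ge n_0$,*
$$\mathbb E\sup_{\|w\|\le1}\frac1n\sum_t\langle w,x_t-z_t\rangle^2\le\varepsilon,\qquad\mathbb E\|\Gamma^x-\Gamma^z\|_F+\mathbb E\|\Gamma^z-\Gamma^k\|_F\le\varepsilon n.$$

*Proof.* Put $\xi_t=x_t-z_t$, and let $S$ be the supremum. It is the operator norm of $\frac1n\sum_t\xi_t\otimes\xi_t$, so
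$$S^2\le n^{-2}\sum_{s,t}\langle\xi_s,\xi_t\rangle^2.$$
For $t-s\ge L$, apply Theorem 1 with accuracy $\varepsilon'$ and $w=\xi_s/2$. It gives $\mathbb E\langle\xi_s,\xi_t\rangle^2\le8\varepsilon'$. Hence $\mathbb ES^2\le8\varepsilon'+32L/n$, which proves the first bound.

Next, $\Gamma^x_{st}-\Gamma^z_{st}=\langle x_s,\xi_t\rangle+\langle\xi_s,z_t\rangle$. Therefore $\|\Gamma^x-\Gamma^z\|_F^2\le4n^2S$.

Finally, fix a large $\tau_0\le n_0$ and let $t-s\ge\tau_0$. By Proposition 1, restarting $z_s$ and $z_t$ from zero $\tau_0$ steps earlier changes them by an arbitrarily small amount in expectation. The later window is $\delta$-unpredictable given the earlier one. By Lemma 2, $\mathbb E|\Gamma^z_{st}-\Gamma^k_{st}|^2$ is then arbitrarily small, uniformly in $s$, $t$ and $\tau\ge\tau_0$. There are at most $2\tau_0n$ entries with $|t-s|<\tau_0$, and they are bounded. ∎

**Ridge regression.** With training indices $I$, targets $o$ and penalty $\alpha n$, the vector of predictions at all $n$ times is $\Gamma_{\cdot I}(\Gamma_{II}+\alpha n\,\mathrm{Id})^{-1}o$. The three Gram matrices are positive semidefinite with norm at most $n$. By the resolvent identity, replacing one by another, say $\Gamma$ by $\Gamma'$, changes the predictions by at most
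$$(\alpha^{-1}+\alpha^{-2})\,|o|\,\|\Gamma-\Gamma'\|_F/n.$$
For fixed $\alpha>0$ and bounded targets, the three methods thus agree in mean square as $N,n,\tau\to\infty$, at any relative speeds.

**The effect of chaos.** Since $z_t/\gamma$ is an ordinary reservoir, gain $\sigma>1$ with penalty $\alpha$ is equivalent to gain $\sigma_*<1$ with penalty $\alpha/\gamma^2$. For the value $\sigma^2=4$ tested in [3], we have $\gamma^2\approx0.02$ and $\sigma_*^2\approx0.08$. That chaotic reservoir acts as a strongly damped one with about fifty times more regularization.

## 5 Conclusion

For bounded linear readouts, a chaotic Fourier reservoir is a stable reservoir with the same weights and a smaller gain. This explains why its Recurrent Kernel forgets when its state does not, and it makes the kernel limit valid on time series of unlimited length.

Several cases are not covered. We give no rate in $N$, and we do not treat $\sigma=1$, readouts whose norm grows with $N$, or closed-loop prediction. The proof also uses the fact that Gaussian smoothing multiplies $e^{\mathrm ih}$ by a constant. For erf or tanh, smoothing changes the shape of the activation, and a further argument is needed.

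## Broader Impact

This work is theoretical. It shows when a kernel computation can replace a long reservoir simulation. For this architecture and these readouts, it also shows that a hyperparameter search at large width can omit chaotic gains.

## Appendix A: Stability of the dual reservoir

We prove Proposition 1. The classical condition $\|\gamma W\|<1$ does not suffice, since $\|\gamma W\|\to(1+\sqrt2)\sigma_*$. We first show that every orbit nearly returns to an earlier position, using the idea of determining modes [15]. We then apply a first-moment bound to these returns, in the spirit of Kac–Rice counts of equilibria [16].

In this appendix, we write $W$ for $\gamma W$. Its gain is $g=\sigma_*<1$, and $\|W\|\le3$ w.h.p. The recurrent fields of (3) obey
$$h_{t+1}=Wx_t,\qquad x_t=e^{\mathrm i(h_t+Bu_t)},$$
and have norm at most $3$ after one step. An *orbit* is a solution with $\|h_0\|\le3$. Let $h^\circ$ be the orbit started from zero.

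It suffices to find, for each $\varepsilon$, a time $T$ such that all orbits satisfy $\|h_T-h_T^\circ\|\le\varepsilon$ with probability at least $1-\varepsilon$, for large $N$. Proposition 1 then follows with $T_0=T+2$, after rescaling $\varepsilon$.

Put $\kappa=(1+g)/2$ and $c_0=(\kappa-g)^2/(8g^2)$. Let $G$ be the answer matrix for a fixed number of queries, and let $s_1\ge s_2\ge\cdots$ be the singular values of $G/\sqrt N$. The function $(\sum_{j\le r}s_j^2)^{1/2}$ tends to $g\sqrt r$ in probability. It is $g/\sqrt N$-Lipschitz in the standardized entries. Hence, for large $N$,
$$\mathbb P(s_r>\kappa)\le e^{-c_0rN}.\tag{11}$$

**Lemma 3.** *Fix $t\ge1$. Let $D_1,\dots,D_t:\mathbb R^N\to\mathbb C^N$ be multiplications by vectors with entries of modulus one. Let $J=WD_t\cdots WD_1$, with rows $J_j$. W.h.p., simultaneously for all such $D_l$,*
$$F:=\Big(\frac1N\sum_j|J_j|^4\Big)^{1/2}\le2g^{2t}.$$

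*Proof.* First fix the $D_l$, and compute $JZ$ by $t$ queries, where $Z$ is an independent standard Gaussian vector. Since $\|G\|\to g$, we have $JZ=Gc$ with $|c|\le g^{t-1}+o(1)$. The law of large numbers, uniformly over bounded $c$, gives $\frac1N\sum_j(JZ)_j^4\le3g^{4t}+o(1)$ w.h.p.

Given $W$ with $\|W\|\le3$, this average has mean $3F^2$. Its variance is $O(1/N)$ by the Gaussian Poincaré inequality. Thus $F\le g^{2t}+o(1)$ w.h.p., with bounds independent of the $D_l$.

On $\{\|W\|\le3\}$,
$$|F(W)-F(W')|\le2\cdot3^t\|J-J'\|_F/\sqrt N\le C_t\|W-W'\|_F/\sqrt N.$$
Extend $F$ to all $W$ with the same Lipschitz constant. Concentration around the median gives $\mathbb P(F>\frac32g^{2t},\ \|W\|\le3)\le e^{-c_tN^2}$.

Finally, $F$ is $C_t$-Lipschitz in the phases of the $D_l$ for the supremum norm. A union bound over a net of $e^{O(N)}$ choices of phases completes the proof. ∎

A *noisy orbit* of level $\beta$, started at time $s$, is defined by
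$$\tilde h_{t+1}=W\tilde x_t+\beta\kappa^{t+1-s}Z_{t+1},\qquad\tilde x_t=e^{\mathrm i(\tilde h_t+Bu_t)},$$
with independent standard Gaussian vectors $Z_t$. This noise is only a device of the proof.

**Lemma 4.** *There is $C_0=C_0(g)\ge1$ such that the following holds w.h.p., for each fixed $T$ and $\beta\in(0,1]$. For every orbit $h$ and every $s<T$, the noisy orbit with $\tilde h_s\sim\mathcal N(h_s,\beta^2I)$ stays in the tube*
$$\|\tilde h_t-h_t\|\le C_0\beta\kappa^{(t-s)/2}\qquad(s\le t\le T)$$
*with probability at least $e^{-C_0\beta^2N}$ over the noise.*

*Proof.* Take $s=0$. Define the linear response $\zeta_0=Z_0$ and $\zeta_{t+1}=W(\mathrm ix_t\zeta_t)+\kappa^{t+1}Z_{t+1}$. Lemma 3 and Minkowski's inequality give
$$\Big(\frac1N\sum_j\mathbb E\zeta_{t,j}^4\Big)^{1/4}\le C\sum_{l\le t}\kappa^lg^{t-l}\le C\kappa^t.$$
Let $Q$ be the law of the path $h+\beta\zeta$, and let $\tilde Q$ be the law of the noisy orbit. By Markov's inequality and a sum over $t$, we have $Q(\text{tube})\ge1/2$ if $C_0$ is large.

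The two laws have the same initial distribution, and Gaussian transitions with the same variances. Their transition means differ by $W[x_t(e^{\mathrm i\beta\zeta_t}-1-\mathrm i\beta\zeta_t)]$. Under $Q$, this vector has expected squared norm at most $C\beta^4\kappa^{4t}$. Therefore
$$\mathrm{KL}(Q\,\|\,\tilde Q)\le\sum_t\frac{CN\beta^4\kappa^{4t}}{\beta^2\kappa^{2t+2}}\le C\beta^2N.$$
The claim follows from $\mathrm{KL}(Q\|\tilde Q)\ge Q(\text{tube})\log(1/\tilde Q(\text{tube}))-\log2$, after enlarging $C_0$. ∎

**Every orbit nearly returns.** Let $T=(b+2)\ell$. The integer $\ell$ will be chosen in terms of $\varepsilon$ and the model, and then $b$ in terms of $\ell$. Condition on $B$ and the inputs.

Run a noisy orbit of level $1$ from $\tilde h_0\sim\mathcal N(0,I)$, and query its states. Comparing initial densities in Lemma 4 shows that it lies in the tube of any given orbit with probability at least $e^{-C_1N}$, where $C_1=C_0+(3+C_0)^2/2$.

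Fix an integer $r>2C_1/c_0$. It does not depend on $T$. By (11) and Markov's inequality, w.h.p. $\mathbb P(s_r>\kappa\mid W)\le e^{-c_0rN/2}<e^{-C_1N}$. So the tube of every orbit contains a path with $s_r\le\kappa$.

For that path, there is a subspace $E$ of dimension less than $r$ such that $\|Wy\|\le\kappa\|y\|+3\|P_Ey\|$ on the span of its states. Apply this to $y=\tilde x_t-\tilde x_{t'}$ and use the tube bound. For $\ell\le t,t'<T$, we get
$$\|h_{t+1}-h_{t'+1}\|\le\kappa\|h_t-h_{t'}\|+C\big(\|P_E(x_t-x_{t'})\|+|u_t-u_{t'}|+\kappa^{\ell/2}\big).\tag{12}$$

Consider the blocks $[j\ell,(j+1)\ell)$ for $1\le j\le b$. A block contains an input of norm above $4\ell M/\varepsilon$ with probability at most $\varepsilon/4$. So with probability at least $1-\varepsilon/2$, at least half of the blocks contain no such input.

On each of those blocks, the list $(P_Ex_t,u_t)_t$ belongs to a bounded set of dimension at most $(r+d)\ell$, with a bound independent of $b$. For $b$ large, two of the lists agree within $\kappa^{\ell/2}$ at every position. Iterate (12) along these two blocks, and let $s<s'$ be their endpoints. Then
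$$\|h_s-h_{s'}\|\le C\kappa^{\ell/2},\qquad s'-s\ge\ell,\qquad T-s\ge\ell.\tag{13}$$

**A near return forces contraction.** Fix $\beta\le1$ with $(2C_0+1)\beta^2<c_0/4$, and let $q$ be the density of $\mathcal N(0,\beta^2I_N)$. For each pair $s<s'\le T$, start a noisy orbit of level $\beta$ from $\tilde h_s=y$. Query the states of $h^\circ$, followed by those of this noisy orbit, and let $G$ be the answer matrix. Define
$$I_{s,s'}=\int_{\mathbb R^N}\mathbb E_{\rm noise}\Big[q(y-W\tilde x_{s'-1})\,\mathbf 1\big\{\|y-W\tilde x_{s'-1}\|\le C_0+1,\ \kappa<\|G\|\le3\big\}\Big]\,dy.$$

We have $W\tilde x_{s'-1}=Gc$ for a unit vector $c$. Take a sufficiently fine net of this unit sphere, with size independent of $N$. The expression in brackets is then at most
$$e^{\beta^2N}\sum_{c'\in\text{net}}q(y-Gc')\,\mathbf 1\{\|G\|>\kappa\}.$$
By Lemma 1, the law of $G$ does not depend on $y$. We can therefore take the expectation over $W$ and integrate $q$ to one. With (11), this gives $\mathbb EI_{s,s'}\le O(1)\,e^{(\beta^2-c_0)N}$. Hence, w.h.p.,
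$$I_{s,s'}\le e^{-c_0N/2}\quad\text{for all }s<s'\le T.\tag{14}$$

Now take any orbit, with $s,s'$ as in (13). On its tube of level $\beta$ from time $s$, we have $\|y-h_s\|\le C_0\beta$. We also have $\|h_s-W\tilde x_{s'-1}\|\le C\kappa^{\ell/2}\le\beta^3$ when $\ell$ is large. On this tube, therefore,
$$q(y-W\tilde x_{s'-1})\ge e^{-(C_0+1)\beta^2N}q(y-h_s).$$
If every path in the tube had $\|G\|>\kappa$, Lemma 4 would give $I_{s,s'}\ge e^{-(2C_0+1)\beta^2N}$. This contradicts (14).

So some path in the tube has $\|G\|\le\kappa$. For this path, $\|W(\tilde x_t-x^\circ_t)\|\le\kappa\|\tilde x_t-x_t^\circ\|$. Consequently,
$$\|h_{t+1}-h^\circ_{t+1}\|\le\kappa\|h_t-h_t^\circ\|+C\kappa^{(t-s)/2}\qquad(s\le t<T).$$
Thus $\|h_T-h_T^\circ\|\le C\kappa^{\ell/2}$, which is at most $\varepsilon$ for large $\ell$. ∎

## Appendix B: Escape from subspaces

We prove Proposition 2. Here $W$ again has gain $\sigma>1$, and $K=3\sigma$. Put $\omega=e^{-2As/3}$, so that the target distance is $\omega^{3/2}$. Constants $C$ do not depend on $A$ or $s$.

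**A tree of inputs.** Build a random tree of depth $s$ as follows. At each node, draw two independent copies of the next input under $\mu$, given the inputs leading to that node. If they are more than $\delta$ apart, they label two children and the node is a *fork*. Otherwise, the first copy labels a single child.

Descend the tree by tossing a fair coin at each fork. By symmetry between the two copies, the resulting input sequence has law $\mu$. Each node on the descent is a fork with conditional probability at least $\delta$. By the Azuma–Hoeffding inequality, the descent meets fewer than $\delta s/2$ forks with probability at most $e^{-\delta^2s/2}$.

Fix a tree whose root is a fork. Its two *halves* are the subtrees rooted at depth one. For sibling labels $u,u'$, the entries of $B(u-u')$ are independent Gaussians with standard deviation at least $\sigma_i\delta$. Hence there is $c_1=c_1(\sigma_i\delta)\in(0,1)$ such that, w.h.p., each fork has at least $0.95N$ indices $j$ with $|\cos(B(u-u'))_j|\le1-c_1$. At these indices,
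$$\big|\alpha e^{\mathrm i(Bu)_j}+\alpha'e^{\mathrm i(Bu')_j}\big|^2\ge c_1\quad\text{for all real }\alpha,\alpha'\text{ with }\alpha^2+\alpha'^2=1.\tag{15}$$
Fix such a matrix $B$.

**One step of the tree.** The states depend on $x_0$ only through $h=Wx_0\in\mathbb R^N$. For now, replace this field by a deterministic vector $h$. Query the states $x_v$ of the non-root nodes in breadth-first order. Let $e_v$ be their Gram–Schmidt vectors, and put $\rho_v=\langle x_v,e_v\rangle\in[0,1]$. By (15), both nodes at depth one have $\rho_v\ge\sqrt{0.95c_1}$.

For an internal non-root node $v$, let $U_v$ be the span of the $e_w$ that precede its first child. Both $U_v$ and $\rho_v$ are determined by the answers before $v$. Moreover, $Wx_v$ is a vector determined by those answers, plus $\rho_vWe_v$.

Let $m_v$ be the least distance from $U_v$ to a real linear combination of the children's states with a unit coefficient vector. Each child $w$ satisfies $\rho_w\ge m_v$. We claim that, for $0<\theta\le1$,
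$$\mathbb P(m_v\le\theta\mid\text{answers before }v)\le C_{s,\theta}\,(C\theta/\rho_v)^{0.9N}.\tag{16}$$

To see this, write a combination as $e^{\mathrm iWx_v}\psi$. At least $0.95N$ indices have $|\psi_j|^2\ge c_1$, by (15) at a fork and trivially otherwise. Fix the coefficients and a point $p\in U_v$. If $\|e^{\mathrm iWx_v}\psi-p\|\le2\theta$, then at most $0.05N$ entries of this difference exceed $9\theta$ in modulus. So at least $0.9N$ of the phases $(Wx_v)_j$ lie, modulo $2\pi$, in prescribed arcs of length $C\theta$.

These phases are conditionally independent Gaussians with standard deviation $\sigma\rho_v$. Each lies in its arc with probability at most $C\theta/\rho_v$. There are at most $2^N$ sets of indices, and this factor is absorbed into $C$. A net for the coefficients and for $p$ in the unit ball of $U_v$ has size depending only on $s$ and $\theta$. This proves (16).

**One half is always nondegenerate.** Call a half *degenerate* if it contains a node with $\rho_v<\omega$. Such a half has a path $v_1,\dots,v_l$ from depth one on which $v_l$ is the first such node. We may assume $\omega<\sqrt{0.95c_1}$, so that $l\ge2$.

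For $j<l$, choose a power of two $\theta_j$ with $\theta_j/2<\rho_{v_j}\le\theta_j$, and put $\theta_l=\omega$. Then each of the events
$$\{\rho_{v_j}>\theta_j/2,\ m_{v_j}\le\theta_{j+1}\},\qquad j<l,$$
occurs. Such an event is determined by the answers up to and including $v_j$. By (16), its conditional probability given the earlier answers is at most $C_{s,\omega}(C\theta_{j+1}/\theta_j)^{0.9N}$. The product of these bounds telescopes to $C_{s,\omega}(C^s\omega)^{0.9N}$.

Paths in the two halves use different answers, so their bounds multiply by successive conditioning. The number of paths and of choices of the $\theta_j$ does not depend on $N$. Therefore
$$\mathbb P(\text{both halves are degenerate})\le C_{s,\omega}(C^s\omega)^{1.8N}.$$

Take an $\omega^{3/2}K^{-s}$-net of $\{h\in\mathbb R^N:\|h\|\le K\}$. It has at most $(C^s\omega^{-3/2})^N$ points. The probability that both halves are degenerate for some point of the net is at most $C_{s,\omega}(C^s\omega^{0.3})^N$. For $A$ a large enough constant, this tends to zero.

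**Few leaves lie near any subspace.** Assume that $\|W\|\le K$ and that every point of the net has a nondegenerate half. Let $x_0$ and $V$ be arbitrary. Replacing $Wx_0$ by the nearest point of the net moves each leaf state by at most $\omega^{3/2}$.

Suppose that $n=10s^7$ leaves of the nondegenerate half have their true states within $\omega^{3/2}$ of $V$. Their modified states span an $n$-dimensional volume of at least $\omega^n$, because each successive Gram–Schmidt height is at least $\omega$.

On the other hand, each modified state is a vector in the unit ball of $V$ plus a vector of norm at most $2\omega^{3/2}$. Expand their exterior product. Only terms with at most $\dim V\le n/10$ factors from $V$ survive. The volume is thus at most $2^n(2\omega^{3/2})^{0.9n}<\omega^n$ for large $s$, a contradiction. So fewer than $10s^7$ leaves of that half lie within $\omega^{3/2}$ of $V$.

This conclusion holds w.h.p. for each tree with a forked root, uniformly in the tree and simultaneously for all $x_0$ and $V$. By Fubini's theorem and Markov's inequality, w.h.p. over the weights it holds for a set of trees of probability at least $3\delta/4$.

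On each such tree, the descent enters the chosen half with probability $1/2$. A leaf that lies below at least $\delta s/2$ forks is reached with probability at most $2^{-\delta s/2}$. Hence
$$\mu\big(\operatorname{dist}(x_s,V)\ge e^{-As}\big)\ge\frac{3\delta}8-10s^7\,2^{-\delta s/2}-e^{-\delta^2s/2}\ge\frac\delta4$$
for large $s$. ∎
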